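# Spiking noise and delays set the limits of downscaling when band-limited population fluctuations are preserved

Claude

*Autonomous unpublished manuscript*

## Abstract

The population activities of an asynchronous network of $N$ neurons fluctuate with power of order $1/N$. In the linear theory of van Albada, Helias and Diesmann, their spectrum and the firing rates fix the population sizes. We determine how far these sizes can be reduced when the spectrum is required only on a fixed frequency band and to a fixed accuracy. The reduced model may be any stationary network of spiking neurons with uniformly bounded conditional intensities. Without transmission delays, of order $\log^2N$ neurons are necessary and sufficient as $N\to\infty$. With a delay $d>0$ and angular frequencies up to $\Omega$, the number is $\exp\big(4\sqrt{\Omega d\log N/\pi}\big)$, up to a factor $O(\log^2N)$ in either direction. The lower bounds allow arbitrary connectivity, nonlinearities, memory and shared drive. They also cover leaky integrate-and-fire neurons with private white noise and inputs bounded above. The upper bounds are attained by networks of asymptotically Poissonian neurons with specially designed kernels. These preserve rates and in-band population spectra, but not pairwise correlations.

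## 1 Introduction

A reduced network model is useful only if it retains the statistics under study. Van Albada, Helias and Diesmann [1] distinguish single-neuron, pairwise and population statistics as possible targets of downscaling, and derive limits for the first two. Population statistics matter because field potentials and imaging signals sum over many neurons.

For this third target their theory is restrictive. It gives the cross-spectrum of the population activities as

$$\bar{\mathbf C}(\omega)=(\mathbf 1-\mathbf M(\omega))^{-1}\,\mathrm{diag}(r_\alpha/N_\alpha)\,(\mathbf 1-\mathbf M^T(-\omega))^{-1},\tag{1}$$

where $r_\alpha$ and $N_\alpha$ are the rates and sizes of the populations, and $\mathbf M$ contains the effective connectivity and delayed exponential kernels. They show that $\bar{\mathbf C}$ fixes every $r_\alpha/N_\alpha$. At given rates, no neuron can be removed. Later simulations explored rescaling rules [2] and found substantial effects of downscaling on field potential spectra [3].

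A measurement, however, has finite bandwidth and accuracy, and a reduced model need not use the original kernels. It can move its excess noise out of the observed band. Such noise shaping was demonstrated in spiking networks by Mar et al. [4], with higher-order versions found numerically in [5]. Inhibitory feedback suppresses population fluctuations [6], and tight balance gives errors that fall as a higher power of the network size than averaging does [7, 8]. Deterministic one-bit converters even reach exponential accuracy [9, 10].

The closest impossibility results are of two kinds. Lestas et al. [11] bound the variance attainable by feedback through random events. Ghosh and Lebowitz [12] use band-limited test functions to show that a point process with no power near zero frequency has bounded holes. Neither determines how many stochastic neurons are needed to bring the in-band power down to $1/N$.

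We determine this number. "Feedback replaces neurons: a simple example" shows what the kernels of [1] achieve, and "The smallest network: the general case" states the theorems. "Fluctuation-preserving scaling" gives the construction. "Limit set by spiking noise" and "Limit set by delays" prove the lower bounds, and "Integrate-and-fire networks" extends them to diffusive neurons. Technical steps are proved in Methods.

## 2 Results

### 2.1 Feedback replaces neurons: a simple example

Consider Eq. (1) for one inhibitory population of $n$ neurons, with $M=We^{-i\omega d}/(1+i\omega\tau)$ and fixed $\tau$. For $d=0$,

$$\bar C(\omega)=\frac rn\,\frac{1+\omega^2\tau^2}{(1-W)^2+\omega^2\tau^2}.$$

The firing intensity has variance $rW^2/[2n\tau(1-W)]$. Keeping this bounded requires $|W|=O(n)$, so in-band power $1/N$ needs at least of order $N^{1/3}$ neurons. For $d>0$, stability bounds $|W|$ by a constant, and of order $N$ neurons are needed.

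This example serves only for comparison. The results below do not use the linear approximation.

### 2.2 The smallest network: the general case

Fix $P$ populations with target rates $r_\alpha$, and bounds $0\le r_-<r_\alpha<r_+$. Let

$$\delta=\min_\alpha\min(r_\alpha-r_-,\;r_+-r_\alpha)\le r_+/2 .$$

A *network* is a finite family of jointly stationary spike trains $s_i$ without simultaneous spikes. Each has a predictable intensity $\lambda_i(t)\in[r_-,r_+]$ with respect to a common filtration $(\mathcal F_t)$ [13]. The filtration may contain arbitrary internal variables and the whole trajectory of an external drive. Auxiliary neurons outside the $P$ populations are allowed and are not counted.

The network has *delay* $d$ if, for every $t$, the spike trains on $(t,t+d]$ are conditionally independent given $\mathcal F_t$. A neuron may thus react at once to its own spikes, but only after a time $d$ to those of others. For $d=0$ the condition is empty.

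Population $\alpha$ has $n_\alpha$ neurons, activity $x_\alpha=n_\alpha^{-1}\sum_{i\in\alpha}s_i$ and mean rate $\bar r_\alpha$. The covariance of $x_\alpha(t+\Delta)$ and $x_\beta(t)$ is the distribution $\int e^{i\omega\Delta}\mu_{\alpha\beta}(d\omega)$, which defines the spectral measure $\mu$.

The target on the band $B=[-\Omega,\Omega]$ is $\mathbf S(\omega)/N$. Here $\mathbf S$ is any integrable, positive semidefinite matrix function with $\mathbf S(-\omega)=\overline{\mathbf S(\omega)}$. Equation (1) has this form when the relative population sizes and a stable $\mathbf M$ are fixed. For $0<\varepsilon\le1/2$, a network is a *downscaling* if, for all $\alpha,\beta$,

$$|\bar r_\alpha-r_\alpha|\le\varepsilon\delta,\qquad\Big|\mu_{\alpha\beta}-\frac{S_{\alpha\beta}(\omega)\,d\omega}{2\pi N}\Big|(B)\le\frac\varepsilon N .\tag{2}$$

The second expression is the total variation on $B$. Let $n_d(N)$ be the least possible value of $\max_\alpha n_\alpha$ among downscalings with delay $d$.

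Throughout, $N\to\infty$ with $P,r_\alpha,r_\pm,\mathbf S,\Omega,d,\varepsilon$ fixed. Positive constants $c,C$ may depend on these parameters. We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$.

**Theorem 1 (no delay).**

$$\frac{3}{80\pi}\,\frac{r_+\Omega}{(r_+-r_-)^2}\le\liminf_{N\to\infty}\frac{n_0(N)}{\log^2N}\le\limsup_{N\to\infty}\frac{n_0(N)}{\log^2N}\le\frac3\pi\,\frac{r_+\Omega}{\delta^2}.$$

**Theorem 2 (positive delay).** *For $d>0$ and large $N$,*

$$\frac{c}{\log^2N}\le n_d(N)\,\exp\Big(-4\sqrt{\Omega d\log N/\pi}\Big)\le C\log^2N .$$

In both theorems the lower bound holds for each population separately. For one population whose rate lies midway between $r_-$ and $r_+$, the two sides of Theorem 1 differ by the absolute factor 320. The dependence on bandwidth, rate and permitted rate modulation is then also determined.

### 2.3 Fluctuation-preserving scaling

The construction cancels the spiking noise on $B$, and then adds back a small filtered copy that has the target spectrum. Set

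$$L=\log N,\qquad a=\frac{\Omega(L+1)}{\pi},\qquad\Gamma=e^{2\sqrt{ad}},\qquad v=\begin{cases}a,&d=0,\\4a\Gamma^2,&d>0,\end{cases}$$

and give each population

$$n=\lceil 3r_+vL/\delta^2\rceil\tag{3}$$

neurons. This number satisfies both upper bounds. It remains to build the network and verify (2).

**Lemma 1.** *There is a real integrable kernel $g_0$, vanishing for $t<d$, such that*

$$\|g_0\|_\infty\le v,\qquad\|g_0\|_2^2\le v,\qquad|1+\hat g_0|\le\Gamma N^{-1/2}\ \text{on }B .$$

**The network.** Let $\mathbf R=\mathrm{diag}(r_\alpha)$. Choose a real matrix kernel $\mathbf q$ with entries in $C_c^\infty(d,\infty)$, independent of $N$, such that every entry of $\hat{\mathbf q}\mathbf R\hat{\mathbf q}^*-\mathbf S$ has norm at most $\varepsilon$ in $L^1(B)$.

Such a kernel exists because these transforms are dense among the functions $F\in L^2(B)$ with $F(-\omega)=\overline{F(\omega)}$. Indeed, a function orthogonal to all of them has an entire inverse transform that vanishes on $(d,\infty)$, and is therefore zero. It suffices to approximate the entries of $\mathbf S^{1/2}\mathbf R^{-1/2}$.

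Put $\mathbf g=g_0\mathbf 1+\sqrt{n/N}\,\mathbf q$, and let $\Phi$ clip its argument to $[-\delta,\delta]$. All neurons in population $\alpha$ have the intensity

$$\lambda_\alpha=r_\alpha+\Phi(u_\alpha),\qquad u_\alpha=\sum_\beta g_{\alpha\beta}*\xi_\beta,\qquad\xi_\beta=x_\beta-\lambda_\beta,\tag{4}$$

where the convolution runs over the strict past. Feeding back the difference between actual and intended output is the principle of internal model control [14]. Section 4.2 shows that (4) has a stationary solution with delay $d$.

**Clipping is negligible.** A compensated point-process integral with jumps at most $j$ in modulus and predictable variation at most $w$ exceeds $z$ in modulus with probability at most $2\exp[-z^2/(2w+2jz/3)]$ (Bernstein's inequality [15]).

Since $n/N\to0$, this applies to $u_\alpha(t)$ with $j=v'/n$ and $w=r_+v'/n$, where $v'=(1+o(1))v$. For $z\ge\delta$ we have $z/(r_++z/3)\ge6\delta/(7r_+)$. For large $N$, (3) therefore gives

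$$\mathbb P(|u_\alpha|>z)\le2\exp\Big(-\frac{3n\delta z}{7r_+v'}\Big)\le2e^{-Lz/\delta}.$$

The clipped part $\eta_\alpha=u_\alpha-\Phi(u_\alpha)$ thus satisfies

$$\mathbb E\,\eta_\alpha^2=\int_\delta^\infty2(z-\delta)\,\mathbb P(|u_\alpha|>z)\,dz\le\frac{4\delta^2}{NL^2}.\tag{5}$$

**Rates and spectra.** By (4),

$$x_\alpha-r_\alpha=(\xi_\alpha+u_\alpha)-\eta_\alpha .$$

The bracket has mean zero, so (5) gives $\bar r_\alpha\to r_\alpha$.

The $\xi_\beta$ are increments of orthogonal martingales, and hence uncorrelated white noises of strengths $\bar r_\beta/n$. The bracket therefore has the exact spectral density

$$\frac1{2\pi n}(\mathbf 1+\hat{\mathbf g})\,\mathrm{diag}(\bar r_\beta)\,(\mathbf 1+\hat{\mathbf g})^* .$$

On $B$, the matrix $\sqrt{N/n}\,(\mathbf 1+\hat{\mathbf g})$ differs from $\hat{\mathbf q}$ by at most $\Gamma/\sqrt n=O(1/L)$. Each entry of this density is thus within $(\varepsilon+o(1))/(2\pi N)$ of the target in $L^1(B)$.

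By (5), $\eta_\alpha$ has total spectral mass $o(1/N)$. By the Cauchy–Schwarz inequality for spectral measures, the cross terms have variation $o(1/N)$ on $B$. This proves (2) for large $N$, and with it both upper bounds. ∎

The network needs no fluctuating drive, and its activity is asynchronous and irregular. Indeed, $\mathbb E(\lambda_\alpha-r_\alpha)^2\le r_+v'/n=O(1/L)$. Coupling by thinning shows that any fixed number of its neurons, observed for a fixed time, lies within total variation distance $O(L^{-1/2})$ of independent Poisson neurons.

### 2.4 Limit set by spiking noise

Take any downscaling, fix one population of size $n$, and drop its index. For real $b\in L^1\cap L^2$ define

$$X(b)=\int b(t)\,(x(t)-\bar r)\,dt .$$

By (2), $\bar r\ge r_-+\delta/2$ and $\mu(B)\le C/N$. Hence

$$\mathbb E X(b)^2\le C\|\hat b\|_\infty^2/N\qquad\text{if }\hat b\text{ vanishes outside }B.\tag{6}$$

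Both lower bounds use a band-limited function that is very large in the past, but whose future part is concentrated on a time much shorter than $1/\Omega$. Inequality (6) then forces the network to correct a fluctuation within that short time. Define

$$\psi(y)=\sum_{j\ge0}\frac{6(-y)^j}{j!\,(j+3)!}=6y^{-3/2}J_3(2\sqrt y),$$

where $J_3$ is the Bessel function.

**Lemma 2.** *For each $k\ge1$ there is a real, bounded, integrable function $\phi=\phi_k$ with the following properties, where $C$ is absolute.*

*(a) $\hat\phi$ vanishes outside $[-1,1]$, $|\hat\phi|\le6k^{-3}e^{\pi k/2}$, and $\|\phi\|_2+\|t\phi\|_2\le Ce^{\pi k/2}$.*

*(b) $|\phi(t)|\le C(1+kt)^{-3/2}$ for $t\ge0$.*

*(c) $\phi_k(y/k)\to\psi(y)$ as $k\to\infty$, for every $y\ge0$.*

*(d) $\phi(-t)\ge\psi(-(k-D)t)>0$ whenever $0\le t\le D<k$.*

**The test function.** The Weber–Schafheitlin integrals [16, Eq. 10.22.57] are $\int_0^\infty J_3(z)^2z^{-5}dz=1/640$ and $\int_0^\infty J_3(z)^2z^{-3}dz=1/96$. They give

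$$\int_0^\infty\psi^2\,dy=\frac95,\qquad\int_0^\infty y\,\psi^2\,dy=3 .$$

Fix $y_0>5/3$ and set

$$k=\frac{\log N}{4\pi},\qquad T=\frac{2y_0}{\Omega k},\qquad b(t)=(T-t)\,\phi(\Omega t/2)^2 .$$

By (a), $b\in L^1\cap L^2$, its transform vanishes outside $B$, and $\|\hat b\|_\infty\le\|b\|_1\le Ce^{\pi k}$. Thus (6) gives

$$\mathbb EX(b)^2\le CN^{-1/2}.\tag{7}$$

By (b), (c) and dominated convergence,

$$\int_0^\infty b\,dt=\Big(\frac2{\Omega k}\Big)^2\Big(\frac95y_0-3+o(1)\Big)\ge\frac c{k^2}.\tag{8}$$

**A deficit that cannot be repaired.** Since $b\le0$ after $T$, later spikes cannot make up for spikes missing from $(0,T]$. We quantify this by a change of measure, as in the Chapman–Robbins bound [17].

Let $\Lambda\le nr_+$ be the summed intensity of the population, and $\nu$ its number of spikes in $(0,T]$. With $\rho=r_-/r_+$ and $0^0=1$, put

$$Z_\rho=\rho^{\nu}\exp\Big((1-\rho)\int_0^T\Lambda\,dt\Big).$$

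Girsanov's theorem for point processes [13] gives $\mathbb E[Z_\rho\mid\mathcal F_0]=1$. Under the measure $\mathbb Q$ with density $Z_\rho$, the summed intensity is $\rho\Lambda$ on $(0,T]$ and $\Lambda$ afterwards. Moreover,

$$\mathbb EZ_\rho^2=\mathbb E\Big[Z_{\rho^2}\,e^{(1-\rho)^2\int_0^T\Lambda\,dt}\Big]\le e^{n\gamma T},\qquad\gamma=\frac{(r_+-r_-)^2}{r_+}.$$

We evaluate the mean of $X(b)$ under $\mathbb Q$ in three parts:

- On $t\le0$ the contribution has mean zero, because $\mathbb Q=\mathbb P$ on $\mathcal F_0$.
- On $(0,T]$ we have $b\ge0$, and the intensity per neuron is at most $r_-$.
- On $(T,\infty)$ we have $b\le0$, and the intensity per neuron is at least $r_-$.

With (8), it follows that

$$\mathbb E_{\mathbb Q}X(b)\le-(\bar r-r_-)\int_0^\infty b\,dt\le-c/k^2 .$$

The Cauchy–Schwarz inequality and (7) now yield

$$ck^{-4}\le\mathbb EZ_\rho^2\;\mathbb EX(b)^2\le Ce^{n\gamma T}N^{-1/2}.$$

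Taking logarithms and inserting $T$ gives

$$n\ge(1-o(1))\,\frac{\Omega\log^2N}{16\pi y_0\gamma}.$$

Letting $y_0\downarrow5/3$ completes the proof of Theorem 1. ∎

### 2.5 Limit set by delays

Within one delay, neurons cannot cancel each other's noise. We therefore place the steep flank of $\phi$ inside such an interval. Set

$$k=\frac{\log N}\pi,\qquad D=\Omega d,\qquad b(t)=\phi(\Omega(t-d)).$$

Split $X(b)=X_1+X_2$ into the contributions from $t\le d$ and $t>d$.

**Upper bound on $X_1$.** Lemma 2(a) and (6) give $\mathbb EX(b)^2\le Ck^{-6}$. Write $x-\bar r=(x-\Lambda/n)+(\Lambda/n-\bar r)$. The martingale isometry, the bound $|\Lambda/n-\bar r|\le r_+$ and Lemma 2(b) give

$$\mathbb EX_2^2\le\frac{2r_+}n\int_d^\infty b^2\,dt+2r_+^2\Big(\int_d^\infty|b|\,dt\Big)^2\le\frac C{nk}+\frac C{k^2}.$$

Consequently,

$$\mathbb EX_1^2\le\frac C{nk}+\frac C{k^2}.\tag{9}$$

**Lower bound on $X_1$.** Let $Y_i=\int_{(0,d]}b\,s_i\,dt$. Given $\mathcal F_0$, neuron $i$ is silent on $(0,d]$ with probability at least $p=e^{-r_+d}$. By Cauchy–Schwarz,

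$$\mathbb E[Y_i\mid\mathcal F_0]^2\le(1-p)\,\mathbb E[Y_i^2\mid\mathcal F_0].$$

Hence $\mathrm{Var}(Y_i\mid\mathcal F_0)\ge p\,\mathbb E[Y_i^2\mid\mathcal F_0]$. For large $N$ we have $b>0$ on $[0,d]$, so $Y_i^2\ge\int_{(0,d]}b^2s_i\,dt$. The $Y_i$ are conditionally independent, and therefore

$$\mathbb EX_1^2\ge\mathbb E\,\mathrm{Var}(X_1\mid\mathcal F_0)=\frac1{n^2}\sum_i\mathbb E\,\mathrm{Var}(Y_i\mid\mathcal F_0)\ge\frac{p\,\bar r}n\int_0^db^2\,dt.\tag{10}$$

The asymptotic form $I_3(z)\sim e^z/\sqrt{2\pi z}$ of the modified Bessel function gives $\psi(-y)\sim3\pi^{-1/2}y^{-7/4}e^{2\sqrt y}$. For $D-k^{-1/2}\le t\le D$ we have $\sqrt{(k-D)t}=\sqrt{kD}-O(1)$. Integrating Lemma 2(d) over this interval yields

$$\int_0^db^2\,dt=\frac1\Omega\int_0^D\phi(-t)^2\,dt\ge ck^{-4}e^{4\sqrt{kD}}.$$

Together with (9) and (10), this gives $ck^{-4}e^{4\sqrt{kD}}\le C/k+Cn/k^2$. Thus $n\ge ck^{-2}e^{4\sqrt{kD}}$ for large $N$, which completes the proof of Theorem 2. ∎

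### 2.6 Integrate-and-fire networks

The intensity may be taken with respect to the spike history alone. This brings in neurons with a hard threshold. Consider

$$\tau\,dV_i=(-V_i+I_i(t))\,dt+\sigma\sqrt\tau\,dw_i ,$$

with independent Brownian motions $w_i$, noise amplitude $\sigma>0$, threshold $\theta$, reset $V_{\rm r}<\theta$ and a fixed refractory period. The input $I_i$ is a locally bounded causal functional of the spike trains and of a drive independent of the $w_i$. It depends on other neurons' spikes only up to time $t-d$.

**Proposition 3.** *Suppose that $I_i\le I_{\max}$, that the activity is stationary, and that every neuron fires almost surely. Then the spike trains form a network with delay $d$, with $r_-=0$ and an $r_+$ that depends only on $\tau,\sigma,\theta,V_{\rm r},I_{\max}$. For fixed values of these parameters, the lower bounds of Theorems 1 and 2 apply.*

This includes inhibitory networks with a constant mean drive, however strong their synapses. The proof is in Section 4.4.

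## 3 Discussion

For stationary networks with fixed intensity bounds, and for a fixed band and accuracy, we have reached three conclusions.

i) Population fluctuations on the band do not fix the network size. Their amplitude, spectral shape and cross-spectra can be reproduced by $N^{o(1)}$ neurons.

ii) Without delays, the least in-band power of $n$ neurons is $\exp(-\Theta(\sqrt n))$. The exponential accuracy of deterministic converters [9] is out of reach, because a rare spike deficit can arise too quickly to be repaired.

iii) Any fixed positive delay changes the law. The least power becomes $\exp[-(1+o(1))\pi\log^2n/(16\Omega d)]$, and the leading constant is independent of the firing rates.

These results are compatible with [1], which fixes the form of the kernels and requires agreement at all frequencies. Our networks preserve neither the effective connectivity nor the pairwise correlations. The neurons must be anticorrelated on the band, at order $1/n$, for their noise to cancel.

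The construction uses all-to-all connections, kernels that may change sign, and internal variables that track the intensities. We have not shown that it can be realized with Dale's principle or with integrate-and-fire neurons. Proposition 3 does not cover the synaptically filtered noise and unbounded inputs of the simulations in [1].

The theorems are asymptotic and give no recommended size for a particular circuit. The exact constant in Theorem 1 and the exact logarithmic factor in Theorem 2 remain open.

## 4 Methods

### 4.1 The shaping kernel: proof of Lemma 1

Let $\chi$ be the even trapezoid that equals $1$ on $B$ and falls linearly to zero at $|\omega|=\Omega(1+1/L)$. Its inverse transform $\check\chi$ is real, even, continuous and integrable. Put $h=L\check\chi\,1_{t\ge0}$. Then $|h|\le a$ and $2\,\mathrm{Re}\,\hat h=L\chi$.

Define the causal integrable kernels

$$e_\pm=\sum_{j\ge1}\frac{(\pm h)^{*j}}{j!},\qquad1+\hat e_\pm=e^{\pm\hat h}.$$

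We have $|e^{-\hat h}|\le1$ everywhere and $|e^{-\hat h}|=N^{-1/2}$ on $B$.

The even function $-e_-(|t|)$ is continuous and integrable, and equals $h(0)\le a$ at zero. Its transform is

$$2-2\,\mathrm{Re}\,e^{-\hat h}\ge|1-e^{-\hat h}|^2=|\hat e_-|^2 .$$

This transform is nonnegative and hence integrable. Fourier inversion and Plancherel's theorem give

$$\|e_-\|_\infty\le a,\qquad\|e_-\|_2^2\le a .$$

For $d=0$, take $g_0=e_-$.

For $d>0$ we truncate the inverse filter, as in minimum-variance control [18]. Let $f=e_+1_{[0,d]}$ and

$$g_0=f+e_-+f*e_-,\qquad\text{so that}\qquad1+\hat g_0=(1+\hat f)\,e^{-\hat h}.$$

By causality, $g_0$ agrees on $[0,d]$ with $e_++e_-+e_+*e_-$, which is zero. From $|h^{*j}(t)|\le a^jt^{j-1}/(j-1)!$ and $\sum_{j\ge0}(ad)^j/j!^2\le\Gamma$, we obtain

$$1+\|f\|_1\le\Gamma,\qquad\|f\|_\infty\le a\Gamma,\qquad\|f\|_2\le\sqrt a\,\Gamma .$$

Young's inequality gives $\|g_0\|_\infty\le2a\Gamma$ and $\|g_0\|_2\le2\sqrt a\,\Gamma$. On $B$ we have $|1+\hat g_0|\le\Gamma N^{-1/2}$. ∎

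### 4.2 Existence of the stationary network

Start (4) at time zero, with no spikes and $\lambda=0$ at earlier times. Between spikes it is a Volterra equation with a bounded kernel and a Lipschitz nonlinearity. It can therefore be solved step by step, with spikes obtained by thinning independent Poisson processes of rate $r_+$.

Shift this solution by a time uniform on $[0,U]$. Give spike trains the vague topology and intensities the weak-* topology of $L^\infty$. Poisson domination and $0\le\lambda\le r_+$ make the laws tight. Any limit point as $U\to\infty$ is stationary and has no simultaneous spikes.

Take a continuous test function $f$ with compact support in $(t,\infty)$, and a bounded continuous functional $F$ of the history before $t$. The identities $\mathbb E[F\int f\,(s_i-\lambda_\alpha)]=0$, for $i\in\alpha$, pass to the limit by uniform integrability. Thus $\lambda_\alpha$ remains the intensity.

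Equation (4) also passes to the limit. For a continuous, compactly supported kernel, $\int f\,\Phi(u_\alpha)\,dt$ is a bounded continuous functional of the spike trains and intensities. Replacing $\mathbf g$ by such a kernel $\mathbf g'$ changes this integral in mean absolute value by at most

$$2r_+\|f\|_1\sum_\beta\|g_{\alpha\beta}-g'_{\alpha\beta}\|_1 .$$

This bound holds for every $U$ and in the limit, and it can be made arbitrarily small. Hence (4) holds for almost every $t$, and its right-hand side is a predictable version of the intensity.

Since $\mathbf g$ vanishes before $d$, the intensities on $(t,t+d]$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the spike trains on this interval are therefore independent Poisson processes [13]. ∎

### 4.3 The test function: proof of Lemma 2

Define

$$\phi(t)=\frac1{z_k}\int_{\mathbb R}\frac{e^{it\tanh u+iku}}{\cosh^4u}\,du,\qquad z_k=\int_{\mathbb R}\frac{e^{iku}\,du}{\cosh^4u}=\frac{\pi k(k^2+4)}{6\sinh(\pi k/2)}\ge\frac\pi3k^3e^{-\pi k/2}.$$

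Up to normalization and a factor $t^{-2}$, this is a regular Coulomb wave function [16, Ch. 33]. It is bounded, it is real by the symmetry $u\to-u$, and $\phi(0)=1$.

**(a)** The substitution $\omega=\tanh u$ shows that

$$\hat\phi(\omega)=2\pi z_k^{-1}(1-\omega^2)\,e^{ik\,\mathrm{artanh}\,\omega}$$

on $(-1,1)$, and that $\hat\phi=0$ elsewhere. This function is continuous, and its derivative is bounded by $2\pi(k+2)/z_k$. The bounds follow by Plancherel's theorem, and they imply $\phi\in L^1$.

**(b)** Move the contour to $\mathrm{Im}\,u=\pi/2-1/k$. No singularity is crossed, and the integrand decays exponentially at both ends. On the new contour, with $s=\mathrm{Re}\,u$,

$$|\cosh u|^2=Q:=\sinh^2s+\sin^2(1/k),\qquad\mathrm{Im}\tanh u=\frac{\sin(2/k)}{2Q},\qquad|e^{iku}|=e^{1-\pi k/2}.$$

Using $e^{-z}\le C(1+z)^{-2}$ for $z\ge0$, we find for $t\ge0$

$$|\phi(t)|\le\frac C{k^3}\int\frac{e^{-ct/(kQ)}}{Q^2}\,ds\le\frac C{k^3}\int\frac{ds}{(s^2+k^{-2}+t/k)^2}\le C(1+kt)^{-3/2}.$$

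**(c)** The derivative with respect to $u$ of the integrand defining $\phi$ integrates to zero. This gives $t\phi''+4\phi'+(k+t)\phi=0$, or

$$\phi(t)=1-\int_0^ts^{-4}\int_0^su^3(k+u)\,\phi(u)\,du\,ds.\tag{11}$$

This Volterra equation is solved by its iteration series. The operator $F\mapsto\int_0^ts^{-4}\int_0^su^3F(u)\,du\,ds$ is positive and sends $t^j$ to $t^{j+1}/[(j+1)(j+4)]$.

After the substitution $t=y/k$, the factor $k+u$ becomes $1+u/k^2$. The series is dominated uniformly in $k$ on bounded intervals, and converges term by term to that of $\psi$.

**(d)** By (11),

$$\phi(-t)=1+\int_0^ts^{-4}\int_0^su^3(k-u)\,\phi(-u)\,du\,ds .$$

On $[0,D]$ we have $k-u\ge k-D>0$. Each term of the iteration series is thus at least the corresponding term of $\psi(-(k-D)t)$. ∎

### 4.4 Bounded intensity: proof of Proposition 3

Let $\mathcal F_t$ be generated by the drive and the spikes up to $t$. Once these are fixed, each input is a known function of time, and the constraints imposed by neuron $i$'s spike times involve only $w_i$. The conditional law therefore factorizes over neurons and interspike intervals, as in [19].

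After its latest reset, each voltage follows the diffusion with its known input, conditioned on not having reached $\theta$. This gives the delay property. It also identifies the intensity with the hazard of the first passage time. We compare this hazard with that for the constant input $I_{\max}$.

First check the threshold only on a time grid. Let $q_m$ and $\bar q_m$ be the densities of the surviving voltage just before the $m$th check, for the actual and the maximal input. We claim that $q_m$ is log-concave and that $\bar q_m/q_m$ is nondecreasing. For $m=1$ the densities are Gaussians of equal variance with ordered means, so the claim holds.

Each further step truncates at $\theta$, rescales the voltage by a positive factor, convolves with a Gaussian, and shifts. These operations preserve log-concavity. Applied equally to two densities they also preserve a monotone ratio, since the Gaussian kernel is totally positive. Finally, the shift is at least as large for the maximal input, and shifting a log-concave density to the right multiplies it by a nondecreasing function. This proves the claim.

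At every check, the fraction of mass above $\theta$ is consequently no larger for $q_m$ than for $\bar q_m$. Now refine the grid, noting that the running maximum of the diffusion has no atom at $\theta$. The survival functions satisfy

$$\Sigma(t')/\Sigma(t)\ge\bar\Sigma(t')/\bar\Sigma(t)\qquad\text{for }t<t'.$$

The hazard is therefore at most that of an Ornstein–Uhlenbeck first passage with constant input. The latter is continuous, vanishes at time zero, and has a finite limit at infinity because the passage density is asymptotically exponential [20]. Any upper bound on it that exceeds the target rates serves as $r_+$. ∎
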